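# Sharp Score-Error Rates for Solving Inverse Problems via Diffusion-Based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diffusion model serves as the prior of a Bayesian inverse problem, the error of its learned score passes to the posterior. Suppose that the prior has second moment at most $m^2$ and that the score has $L^2$ error at most $\epsilon$ at each noise level, and put $\eta=m\epsilon$. Chen, Ren, Min, Ying and Izzo bounded the total variation error of their Approximation-Free Diffusion Posterior Sampler (AFDPS) by $O(\sqrt\eta)$, and asked whether this dependence can be refined. We determine it under the same assumptions. With the best time horizon, the worst-case error of AFDPS has order $\eta\log(1/\eta)$. Two restarts of the reverse diffusion lower it to $\eta\sqrt{\log\log(1/\eta)}$, and no algorithm does better. The bounds are free of the dimension and are also sharp in the evidence of the observation. In particular, accurate recovery of the posterior can be guaranteed exactly when the evidence is much larger than $\eta/\sqrt{\log(1/\eta)}$.

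## 1 Introduction

A Bayesian inverse problem combines a prior on an unknown signal with the likelihood of a noisy measurement. The prior is now often a pre-trained diffusion model (DM), and sequential Monte Carlo (SMC) methods sample the resulting posterior consistently as the number of particles grows. The AFDPS method of Chen et al. (2025) is one of these. Adding particles does not remove the error of the learned score, so this error sets the accuracy that such methods can reach. Existing analyses of it fall into two groups.

1. **Comparison of whole trajectories.** Girsanov's theorem bounds the relative entropy between the exact and learned reverse diffusions, and Pinsker's inequality converts this into total variation (Chen et al., 2023). In this way Chen et al. (2025, Theorem 4.1) prove that exactly initialized AFDPS with horizon $T$ satisfies
$$\mathrm{TV}(\widehat q,q)\le \frac1Z\sqrt{\frac{m^2}{T^2}+\epsilon^2T^2},\tag{1.1}$$
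where $q$ is the posterior and $Z$ is the normalized evidence. The best $T$ gives order $\sqrt\eta/Z$. They list a better dependence on $\epsilon$ as an open direction.

2. **Arguments that use forgetting.** Strasman et al. (2026a,b) prove that local errors are damped in unconditional and SMC-guided samplers, under structural conditions such as dissipativity. The closest work to ours is Giapitzakis et al. (2026). They split the error of an unconditional sampler into a linear term and a quadratic remainder, control the linear term by a Poincaré inequality, and prove information-theoretic lower bounds in that class. They keep Pinsker's bound for the initialization error.

We take the second route but keep the assumptions behind (1.1). The prior may therefore be multimodal and heavy-tailed, with an infinite Poincaré constant.

**Our Contributions.**

- We find the **exact worst-case order of the error of AFDPS** at its best horizon. For fixed evidence it is $\eta\log(1/\eta)$, in place of $\sqrt\eta$.
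- We show that **two restarts** reduce the error to order $\eta\sqrt{\log\log(1/\eta)}$.
- We prove a **matching lower bound for all algorithms**. Upper and lower bounds agree up to absolute constants, jointly in the score error and the evidence.

Like (1.1), these results concern the continuous-time dynamics in the many-particle limit.

## 2 Preliminaries

### 2.1 Basics of Inverse Problems

Let $p_0$ be a probability measure on $\mathbb R^n$, and let $\mu_y$ be the negative log-likelihood of a fixed observation $y$. Given a lower bound $\mu_y\ge C_y$, define the normalized likelihood, the evidence and the posterior by
$$\ell=e^{C_y-\mu_y}\in(0,1],\qquad Z=\int\ell\,dp_0,\qquad q=\ell\,p_0/Z.$$

### 2.2 Diffusion Models: the EDM Framework

We use the framework of Karras et al. (2022) with $s(t)=1$ and $\sigma(t)=t$. Let $X\sim p_0$ and $X_t=X+B_{t^2}$, where $B$ is an independent Brownian motion. Then $X_t$ has density $p_t=p_0*\gamma_t$, where $\gamma_t=\mathcal N(0,t^2I_n)$.

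Let $\phi(x,t)$ estimate $\nabla\log p_t(x)$; note that we index it by the noise level. A *pass from level $S$* solves
$$dY_\tau=\phi\big(Y_\tau,\sqrt{S^2-\tau}\big)\,d\tau+dW_\tau,\qquad 0\le\tau<S^2,\tag{2.1}$$
and returns the limit of $Y_\tau$ as $\tau\uparrow S^2$. This is the reverse SDE with variance as its clock.

To make (2.1) well posed, we take $\phi$ Borel, and bounded and Lipschitz in $x$ on compact subsets of $\mathbb R^n\times(0,\infty)$. No bound below depends on these constants. If the solution explodes or has no limit, the pass returns $0$.

A pass is *exact* if it uses the true score. An exact pass started from $p_S$ is a time-reversed copy of $(X_t)_{t\le S}$ (Anderson, 1982; Haussmann and Pardoux, 1986).

## 3 Methodology

Fix levels $T=S_0\ge\dots\ge S_J$. The sampler has two stages.

**Stage I: Prepare the initial distribution.** Draw a point from $\gamma_T$. For $j=1,\dots,J$, run a pass from level $S_{j-1}$ and add independent noise with law $\gamma_{S_j}$ to its result. We call each such step a *restart*.

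**Stage II: Evolve the posterior.** Run the AFDPS dynamics from level $S_J$. If $\widehat p_\tau$ is the law at time $\tau$ of a last pass from that level, these dynamics follow the measures proportional to $e^{-\alpha_\tau\mu_y}\widehat p_\tau$, for a schedule $\alpha$ that ends at $1$. Chen et al. (2025, equations (3.1)–(3.6)) derive the PDE for this curve and simulate it with weighted particles. Their derivation uses only the Fokker–Planck equation of the pass, so it applies to any initial law.

For $J=0$ this is AFDPS itself; a schedule with $\alpha_0>0$ requires tilting the initial Gaussian by $e^{-\alpha_0\mu_y}$. For $J\ge1$ we take $\alpha_0=0$. In all cases the output law is
$$\widehat q=\ell\,\widehat p\Big/\!\int\ell\,d\widehat p,\tag{3.1}$$
where $\widehat p$ is the law produced by the chain of $J+1$ passes. Our analysis uses only (3.1).

**Remark 3.1 (Connection with earlier samplers).** Restarting is due to Xu et al. (2023), who use ODE passes and prove Wasserstein bounds under bounded support and pointwise score accuracy. An exact noising and denoising step is also one iteration of the proximal sampler of Lee et al. (2021). What is new here is the choice of levels and the proof that it is optimal.

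## 4 Theoretical Analysis

We use the first three assumptions of Chen et al. (2025), with a name for a lower bound on the evidence.

**Assumption 4.1 (Likelihood).** The function $\mu_y$ is twice differentiable, $\mu_y\ge C_y$, and $Z\ge z>0$.

**Assumption 4.2 (Second moment).** $\mathbb E|X|^2\le m^2$.

**Assumption 4.3 (Score error).** $\int|\phi(x,t)-\nabla\log p_t(x)|^2p_t(x)\,dx\le\epsilon^2$ for $0<t\le T$.

The condition $Z\ge z$ is no restriction, since one may take $z=Z$. Throughout, $c$, $C$ and $\eta_0$ denote positive absolute constants. For $t\ge m$ and $z,w\in(0,1]$, set
$$\eta=m\epsilon,\qquad w(t)=\frac{m^2}{t^2\log(et/m)},\qquad H(z,w)=\log\frac{\log\big(e^2/\min\{z,w\}\big)}{\log(e/z)}.$$
Informally, $w(t)$ is the largest mass that a part of the prior can have while remaining distinguishable from the bulk at noise level $t$.

> **Theorem 4.1 (Error bound for AFDPS).** Under Assumptions 4.1–4.3, for $J=0$ and every $T\ge m$,
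> $$\mathrm{TV}(\widehat q,q)\le\frac Cz\left[w(T)+\sqrt z\,\frac{m^2}{T^2}+\epsilon^2T^2+\eta\sqrt z\,\log\frac{eT}m+\eta\sqrt{H(z,w(T))}\right].\tag{4.1}$$

The proof is in Appendix B.1. A simpler consequence of (4.1) is
$$\mathrm{TV}(\widehat q,q)\le\frac CZ\left[\frac{m^2}{T^2}+\epsilon^2T^2+m\epsilon\log\frac{eT}m\right].$$
So the square root in (1.1) can be removed at the cost of the last term. That term is at most $\epsilon T$, so whenever (1.1) is nontrivial the new bound is at least as good, up to a constant.

To optimize the horizon, put
$$\Lambda=\log\frac e\eta,\qquad w_*=\frac\eta{\sqrt\Lambda},\qquad T_*=\frac m{\eta^{1/2}\Lambda^{1/4}},\qquad r(\eta,z)=\frac\eta z\sqrt{H(z,w_*)}.$$

> **Theorem 4.2 (Optimized rates).** Let $0<\eta\le\eta_0$ and $w_*\le z\le1$, and let Assumptions 4.1–4.3 hold with $T=T_*$.
>
> (a) AFDPS satisfies $\mathrm{TV}(\widehat q,q)\le C\big(r(\eta,z)+\eta\Lambda/\sqrt z\big)$.
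>
> (b) With two restarts, at levels $S_1=m\Lambda$ and $S_2=m\log(e\Lambda)$, we have $\mathrm{TV}(\widehat q,q)\le C\,r(\eta,z)$.

The levels depend on neither $y$ nor $z$. The proof is in Appendix B.2.

Both rates are sharp. Call $(p_0,\phi,\mu_y)$ *admissible* if it satisfies Assumptions 4.1–4.3, with the score bound holding for all $t>0$.

> **Theorem 4.3 (Matching lower bounds).** Let $n\ge1$, $0<\eta\le\eta_0$ and $w_*\le z\le1$.
>
> (a) For every horizon $T>0$ there is an admissible instance on which AFDPS has error at least $c\big(r(\eta,z)+\eta\Lambda/\sqrt z\big)$.
>
> (b) There are two admissible instances with the same $\phi$ and $\mu_y$ whose posteriors are at total variation distance at least $2c\,r(\eta,z)$. Hence the output law of any algorithm, even one with unlimited access to $\phi$ and $\mu_y$, has error at least $c\,r(\eta,z)$ on one of them.

The proof is in Appendix B.3. Its likelihoods come from smooth nonlinear forward operators with Gaussian noise. The following table collects the rates.

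| | Fixed $z$, $\eta\to0$ | All $z\in[w_*,1]$ |
|---|---|---|
| Earlier upper bound (1.1) | $\sqrt\eta$ | $\sqrt\eta/z$ |
| AFDPS, sharp | $\eta\log(1/\eta)$ | $r+\eta\Lambda/\sqrt z$ |
| Two restarts, and the minimax rate | $\eta\sqrt{\log\log(1/\eta)}$ | $r$ |

Appendix B.2 also shows that
$$\frac{w_*}{2z}\le r(\eta,z)\le\frac{w_*}z\log\frac{ez}{w_*}.\tag{4.2}$$
Decreasing $z$ enlarges the admissible class, so the minimax error is of constant order for $z\le w_*$. It therefore tends to zero exactly when $z/w_*\to\infty$. By comparison, (1.1) needs $z/\sqrt\eta\to\infty$.

**Remark 4.4 (Inexact Stage I).** If $\alpha_0=0$ and Stage I has total variation error $\epsilon_I$, then $\widehat p$ moves by at most $\epsilon_I$. By Lemma B.1, our upper bounds grow by at most $2\epsilon_I/z$. For $J=0$ and $\alpha_0>0$, the initialization term of Chen et al. (2025) comes from a separate stability estimate for their PDE. Wherever that estimate applies, it can be added to (4.1) by the triangle inequality.

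## 5 Discussion and Conclusion

We have determined how accurately a uniformly $L^2$-accurate score identifies a posterior under a second-moment bound. Two effects explain the rates.

First, every dyadic range of noise levels can shift the bulk of the prior slightly. These shifts add up to $\eta\Lambda$, and restarts erase them.

Second, the score can misstate the masses of rare, distant components. A component of mass $a$ at distance $R$ becomes visible only near noise level $R/\sqrt{\log(1/a)}$. Sharing the second moment among such components produces the iterated logarithm, which no algorithm can remove.

We have not treated time discretization or finitely many particles, and we have not optimized constants or run experiments. The sharp rate for linear forward operators alone is a natural next question.

## A Further Discussion on Related Work and Notations

### A.1 Related Work

Giapitzakis et al. (2026) measure the score error along the Ornstein–Uhlenbeck process. This weights noise levels differently from Assumption 4.3, so their rates and ours describe different classes. Lemma B.2(a) is a version, for several passes, of their linear-plus-quadratic estimate, and we claim no novelty for that principle. Their lower bound, like Theorem 4.3(b), exhibits two distributions that share an approximate score.

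Their principle alone does not yield our rates. With Pinsker's bound for the initialization it leaves the terms $m/T+\epsilon^2T^2$, whose minimum has order $\eta^{2/3}$. Lemmas B.3–B.5 supply the further estimates. Lemma B.1 is a variant of the usual stability of posteriors under changes of the prior (see Sprungk, 2020).

### A.2 Notations

We write $a\lesssim b$ for $a\le Cb$, and $\nu(f)$ for $\int f\,d\nu$. The letter $\xi$ denotes a standard Gaussian variable or vector. Set
$$D_tg(x)=\mathbb E[g(X)\mid X_t=x],\qquad D_0g=g,\qquad \|f\|_{s,t}=\|f\|_{L^s(p_t)},\qquad \|g\|=\|g\|_{2,0}.$$
With $\lambda=\log(e/z)$, we have
$$H(z,w)=\int_{\min\{z,w\}/e}^z\frac{ds}{s\log(e/s)}\ \ge\ \log(1+1/\lambda)\ \ge\ \frac1{2\lambda}.\tag{A.1}$$
Both $H(z,\cdot)$ and $w(\cdot)$ are nonincreasing. We also use that conditioning $X$ on a centered ball does not increase its second moment.

## B Supplementary Proofs and Justifications for Section 4

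### B.1 Proof of Theorem 4.1

We treat any chain with $J\le2$ and levels in $[m,T]$, so that the result also serves for Theorem 4.2. Let
$$\mathcal G=\{g\text{ Borel}:\ |g|\le1,\ p_0(g)=0,\ \|g\|^2\le z\}.$$

**Lemma B.1.** For any probability measure $\widehat p$, the measure (3.1) satisfies $\mathrm{TV}(\widehat q,q)\le z^{-1}\sup_{g\in\mathcal G}|\widehat p(g)|$.

*Proof.* Multiplying $\ell$ by $z/Z\le1$ changes neither posterior, so assume $Z=z$. For a Borel set $A$, let $f=\ell\,(1_A-\widehat q(A))$. Then $\widehat p(f)=0$ and $p_0(f)=z(q(A)-\widehat q(A))$. The values of $f$ lie in an interval of length one, and $f^2\le\ell$. Hence $g=f-p_0(f)$ belongs to $\mathcal G$, and $|\widehat p(g)|=z|q(A)-\widehat q(A)|$. ∎

#### B.1.1 Expanding around the exact chain

Fix $g\in\mathcal G$. Run the chain with exact passes, starting from $Y_0\sim p_T$. Pass $j$ then starts with law $p_{S_j}$ and ends at a point $X^{(j)}\sim p_0$. Define
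$$g_J=g,\qquad g_{j-1}(x)=\mathbb E\big[(D_{S_j}g_j)(x+S_j\xi)\big].$$
Thus $g_j(X^{(j)})$ is the conditional mean of $g(X^{(J)})$ given the chain up to the end of pass $j$. By Jensen's inequality, every $g_j$ lies in $\mathcal G$ and
$$\|g_{j-1}\|\le\|D_{S_j}g_j\|_{2,S_j}\le\|g_j\|.\tag{B.1}$$

The function $G=D_Tg_0$ is the mean of $g$ at the output of the exact chain, given its starting point. Let $\widehat G$ be the same function for the learned chain, so that $\widehat p(g)=\gamma_T(\widehat G)$.

Let $M_j=\int(\phi-\nabla\log p_t)\cdot dW$ along exact pass $j$. Put $M=\sum_jM_j$, let $\langle M\rangle$ be its total quadratic variation, and set
$$\kappa=\tfrac12\mathbb E\langle M\rangle\le\tfrac32\epsilon^2T^2.$$

**Lemma B.2.**

(a) $\big|p_T(\widehat G)-\sum_j\mathbb E[g_j(X^{(j)})M_j]\big|\le2\kappa$.

(b) $\|\widehat G-G\|_{4/3,T}\le2\sqrt\kappa\,z^{1/4}+2\kappa^{3/4}$.

*Proof.* Let $L=\exp(M-\langle M\rangle/2)$. We do not assume that $\mathbb EL=1$. Place the passes one after another on a single time interval, and regard $Y_0$ and the added noises as known at time zero.

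Stop the stochastic integral when its quadratic variation reaches $k$. Girsanov's theorem applies to the stopped exponential and gives a new Brownian motion. On $\{\langle M\rangle<k\}$, pathwise uniqueness shows that the chain coincides with the learned chain driven by this Brownian motion. Letting $k\to\infty$ gives, for every Borel $F\ge0$,
$$\mathbb E\big[L\,F(Y_0,X^{(J)})\big]\le\widehat{\mathbb E}\big[F(\text{start},\text{output})\big],$$
where $\widehat{\mathbb E}$ refers to the learned chain started from $p_T$. The difference of the two sides defines a nonnegative measure $\sigma$. Its first marginal has density $1-\mathbb E[L\mid Y_0=x]$ with respect to $p_T$. In the rest of this proof, $g$ is evaluated at the output.

(a) Let $E=L-1-\log L\ge0$. Since $\mathbb E[-\log L]=\kappa$, we have $\mathbb EE+\sigma(1)=\kappa$. As $\mathbb Eg=0$,
$$p_T(\widehat G)=\mathbb E[(L-1)g]+\sigma(g)=\mathbb E[Mg]-\tfrac12\mathbb E[\langle M\rangle g]+\mathbb E[Eg]+\sigma(g).$$
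The last three terms total at most $2\kappa$ in absolute value. Conditioning gives $\mathbb E[M_jg]=\mathbb E[M_jg_j(X^{(j)})]$.

(b) Let $b(x)=\mathbb E[g^2\mid Y_0=x]$ and
$$h(x)=\mathbb E[(\sqrt L-1)^2\mid Y_0=x]+1-\mathbb E[L\mid Y_0=x]=2-2\,\mathbb E[\sqrt L\mid Y_0=x].$$
Then $0\le h\le2$, and $p_T(h)\le\kappa$ because $2-2\sqrt L\le-\log L$. Also $0\le b\le1$ and $p_T(b)\le z$.

The identity $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$ and Cauchy–Schwarz give $|\widehat G-G|\le2\sqrt{hb}+h$. By Hölder's inequality,
$$\|\sqrt{hb}\|_{4/3,T}\le\|\sqrt h\|_{2,T}\|\sqrt b\|_{4,T}\le\sqrt\kappa\,z^{1/4}.$$
Finally, $h\le2$ gives $\|h\|_{4/3,T}\le2\kappa^{3/4}$. ∎

#### B.1.2 Bounding the linear term

The next lemma takes the place of a Poincaré inequality. Its first step is the classical bound of maximal correlation by $\chi^2$-information. The logarithm in the radius $\rho(t)$ is what leads to the sharp rate.

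**Lemma B.3.** Let $|g|\le1$, $p_0(g)=0$ and $t\ge m$. Put $u=m/t$ and $\rho(t)=t\sqrt{\log(e/u)/2}$. Then
$$\|D_tg\|_{2,t}\lesssim u,\tag{B.2}$$
$$\|D_tg\|_{4/3,t}\lesssim u\|g\|+u^{3/2},\tag{B.3}$$
$$\|D_tg\|_{2,t}\lesssim u\|g\|+u^{3/2}+\sqrt{\mathbb P(|X|>\rho(t))}.\tag{B.4}$$

*Proof.* Let $A=\{|x|\le2t\}$, so that $p_0(A^c)\le u^2/4$. Put $\nu=p_0(\cdot\mid A)$ and $\nu_t=\nu*\gamma_t$. Then $p_t\ge p_0(A)\nu_t\ge\frac34\nu_t$. Convexity of $s\mapsto1/s$ and a Gaussian integral give
$$\int\frac{\gamma_t(v-x)^2}{\nu_t(v)}\,dv\le\int e^{|x-x'|^2/t^2}\nu(dx').\tag{B.5}$$

Since $p_0(g)=0$, we have $|\nu(g)|\le p_0(A^c)/p_0(A)\le u^2$. With $f=D_t\big((g-\nu(g))1_A\big)$, it follows that
$$|D_tg|\le|f|+u^2+D_t1_{A^c}.\tag{B.6}$$
We can write
$$f(v)p_t(v)=p_0(A)\int\big(g(x)-\nu(g)\big)\big(\gamma_t(v-x)-\nu_t(v)\big)\,\nu(dx).$$
Cauchy–Schwarz, the bound $p_t\ge p_0(A)\nu_t$ and (B.5) yield
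$$\|f\|_{2,t}^2\le p_0(A)\operatorname{Var}_\nu(g)\iint\big(e^{|x-x'|^2/t^2}-1\big)\,\nu(dx)\,\nu(dx')\le2e^{16}u^2\|g\|^2,$$
because $|x-x'|\le4t$ on $A\times A$. For $s\ge1$ we have $\|D_t1_{A^c}\|_{s,t}\le p_0(A^c)^{1/s}$. Inserting these bounds into (B.6) proves (B.2) and (B.3).

For (B.4), let $A'=\{2t<|x|\le\rho(t)\}$. For $x\in A'$ and $x'\in A$, we have $|x-x'|^2/t^2\le\log(e/u)+8$. By Cauchy–Schwarz and (B.5),
$$\|D_t1_{A'}\|_{2,t}^2\le p_0(A')\int_{A'}\int\frac{\gamma_t(v-x)^2}{p_t(v)}\,dv\,p_0(dx)\le\frac{4e^9}{3u}\,p_0(A')^2\lesssim u^3.$$
Since $A^c\subset A'\cup\{|x|>\rho(t)\}$, (B.6) gives (B.4). ∎

**Lemma B.4.** Consider an exact pass from level $S\in[m,T]$, started from $p_S$, with endpoint $X$ and stochastic integral $M$ as above. For $g\in\mathcal G$,
$$|\mathbb E[g(X)M]|\lesssim\eta\|g\|\log(eS/m)+\eta\sqrt{H(z,w(S))}.$$

*Proof.* Write $H=H(z,w(S))$. The part $M_{(a,b]}$ of $M$ accumulated at noise levels in $(a,b]\cap(0,S]$ is a function of $(X_t)_{t\ge a}$, and its second moment is at most $\epsilon^2b^2$. By the Markov property,
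$$|\mathbb E[g(X)M_{(a,b]}]|=|\mathbb E[D_ag(X_a)M_{(a,b]}]|\le\epsilon b\,\|D_ag\|_{2,a}.\tag{B.7}$$

For $k\ge0$ put $t_k=2^km$, $l_k=1+k\log2$ and $w_k=w(t_k)=4^{-k}/l_k$. Then
$$\tfrac18\le w_{k+1}/w_k\le\tfrac14,\qquad \log(e/w_k)\le3l_k.$$
Let $k_0$ be the first index with $w_k\le z$, and let $I=\{k\ge k_0:t_k<S\}$. We have
$$z\le8w_{k_0},\qquad \frac1{l_{k_0}}\le\frac3\lambda\le6H,\qquad \sum_{k\in I}\frac1{l_k}\le4H.\tag{B.8}$$
The first two bounds follow from the choice of $k_0$ and (A.1). For the third, the intervals $[w_k/e,w_k]$ with $k\in I$ are disjoint and lie in the range of integration in (A.1). Each contributes at least $1/\log(e^2/w_k)\ge1/(4l_k)$.

By (B.7) and (B.8), the levels up to $t_{k_0}$ contribute at most
$$\epsilon t_{k_0}\sqrt z\le\eta\sqrt{8/l_{k_0}}\lesssim\eta\sqrt H.$$
Put $\rho_k=\rho(t_k)=t_k\sqrt{l_k/2}$. By (B.7) and (B.4), the block $(t_k,2t_k]$ with $k\in I$ contributes at most a constant times
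$$\eta\|g\|+\eta2^{-k/2}+\epsilon t_k\sqrt{\mathbb P(|X|>\rho_k)}.$$
There are at most $C\log(eS/m)$ blocks, and $\sum_{k\ge k_0}2^{-k/2}\lesssim l_{k_0}^{-1/2}\lesssim\sqrt H$.

For the last terms, $\rho_{k+1}\ge2\rho_k$ implies $\sum_k\rho_k^2\,1\{\rho_k<|X|\}\le\frac43|X|^2$. Therefore
$$\sum_{k\in I}t_k\sqrt{\mathbb P(|X|>\rho_k)}\le\Big(\sum_{k\in I}\frac2{l_k}\Big)^{1/2}\Big(\sum_k\rho_k^2\,\mathbb P(|X|>\rho_k)\Big)^{1/2}\lesssim m\sqrt H.\qquad∎$$

#### B.1.3 Bounding the initialization term

We use Nelson's (1973) hypercontractive inequality. If $Uf(x)=\mathbb Ef(x/\sqrt3+\sqrt{2/3}\,\xi)$, then $\|Uf\|_{L^4(\gamma_1)}\le\|f\|_{L^2(\gamma_1)}$ in every dimension.

**Lemma B.5.** Let $u=m/T\le1$ and $|F|\le1$. Then
$$|\gamma_T(F)-p_T(F)|\lesssim w(T)+u\|F\|_{4/3,T}.$$

*Proof.* If $u>1/10$, then $w(T)$ is bounded below and the claim is trivial. Otherwise, let $\nu$ be $p_0$ conditioned on $\{|x|^2\le T^2\log(e/u)/3\}$, and put $\nu_T=\nu*\gamma_T$. The discarded mass is at most $3w(T)$, so $|p_T(F)-\nu_T(F)|\le6w(T)$.

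Let $\theta,\theta'$ be independent with $T\theta,T\theta'\sim\nu$, and put $e_\theta(x)=e^{\theta\cdot x-|\theta|^2/2}$. Then $(\nu_T/\gamma_T)(Tx)=\mathbb E\,e_\theta(x)$ and $Ue_{\sqrt3\theta}=e_\theta$. Nelson's inequality gives
$$\Big\|\frac{\nu_T}{\gamma_T}-1\Big\|_{L^4(\gamma_T)}^2\le\mathbb E\,e^{3\theta\cdot\theta'}-1\le3u^2+\frac92u^4\cdot\frac eu\lesssim u^2.$$
Here we used $e^s-1\le s+s^2e^{|s|}/2$, together with $\mathbb E|\theta|^2\le u^2$ and $3|\theta\cdot\theta'|\le\log(e/u)$. By Hölder's inequality,
$$|\gamma_T(F)-\nu_T(F)|\lesssim u\|F\|_{L^{4/3}(\gamma_T)}.$$

Jensen's inequality gives $p_T(x)/\gamma_T(x)\ge\exp(x\cdot\mathbb EX/T^2-u^2/2)$. Hence $\gamma_T\le e^{3/2}p_T$ outside the set $\{x\cdot\mathbb EX<-T^2\}$, whose $\gamma_T$-measure is at most $e^{-1/(2u^2)}$. It follows that
$$\|F\|_{L^{4/3}(\gamma_T)}\lesssim\|F\|_{4/3,T}+e^{-3/(8u^2)}.$$
Since $ue^{-3/(8u^2)}\lesssim w(T)$, the lemma follows. ∎

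#### B.1.4 Combining the bounds

Let $u=m/T$ and $H=H(z,w(T))$. Apply Lemma B.5 to $\widehat G$, then Lemma B.2(b), then (B.3) for $G=D_Tg_0$. This gives
$$|\gamma_T(\widehat G)-p_T(\widehat G)|\lesssim w(T)+u^2\|g_0\|+u^{5/2}+u\sqrt\kappa\,z^{1/4}+u\kappa^{3/4}.$$
We have $u\kappa^{3/4}\le u^4+\kappa$ and $u^4\le u^{5/2}\lesssim w(T)$. Also $u\sqrt\kappa\lesssim\eta$, and $z^{1/4}\lesssim\lambda^{-1/2}\lesssim\sqrt H$ by (A.1).

Bound $p_T(\widehat G)$ by Lemmas B.2(a) and B.4, using $H(z,w(S_j))\le H$. Altogether,
$$|\widehat p(g)|\lesssim w(T)+\epsilon^2T^2+\eta\sqrt H+\frac{m^2}{T^2}\|g_0\|+\eta\sum_{j=0}^J\|g_j\|\log\frac{eS_j}m.\tag{B.9}$$
Taking $J=0$ and using $\|g_0\|\le\sqrt z$, Lemma B.1 proves Theorem 4.1. ∎

### B.2 Proof of Theorem 4.2

Write $H_*=H(z,w_*)$. For small $\eta_0$ we have $m\le S_2\le S_1\le T_*$ and $\Lambda/4\le\log(eT_*/m)\le\Lambda$. Moreover,
$$\epsilon^2T_*^2=w_*,\qquad m^2/T_*^2=\eta\sqrt\Lambda,\qquad w_*\le w(T_*)\le4w_*.$$
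Since $\lambda\le\log(e/w_*)\le2\Lambda$, (A.1) gives $H_*\ge1/(4\Lambda)$. Hence
$$w_*\le2\eta\sqrt{H_*},\qquad\text{and}\qquad \sqrt z\,\Lambda\le2\sqrt{H_*}\ \text{ if }z\le\Lambda^{-3}.\tag{B.10}$$
The first three terms of (B.9) are therefore at most $C\eta\sqrt{H_*}$.

(a) The remaining terms are at most $2\eta\Lambda\sqrt z$, and Lemma B.1 gives the claim.

(b) The remaining terms are at most
$$\eta\Big[2\Lambda\|g_0\|+\log(e\Lambda)\,\|g_1\|+\log\big(e\log(e\Lambda)\big)\|g_2\|\Big].\tag{B.11}$$
If $z\le\Lambda^{-3}$, then $\|g_j\|\le\sqrt z$ and (B.10) bound this by $C\eta\sqrt{H_*}$.

Suppose that $z>\Lambda^{-3}$. By (B.1) and (B.2), $\|g_0\|\lesssim1/\Lambda$ and $\|g_1\|\lesssim1/\log(e\Lambda)$. So (B.11) is at most $C\eta\log(e\log(e\Lambda))$. In this case
$$H_*\ge\log\frac\Lambda{1+3\log\Lambda}\ge\frac12\log\Lambda,$$
so (B.11) is again at most $C\eta\sqrt{H_*}$. Lemma B.1 completes the proof. ∎

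The lower bound in (4.2) is the first inequality in (B.10). The upper bound follows from $H_*\le\log(ez/w_*)/\lambda$ and $\Lambda\le\lambda+\log(z/w_*)\le\lambda\log(ez/w_*)$.

### B.3 Proof of Theorem 4.3

It suffices to treat $n=1$. For larger $n$, place the prior on the first axis and use the exact score $-x_i/t^2$ in the other coordinates.

Each prior below is supported on $\{0\}\cup[R,\infty)$ for some $R>0$. Choose a smooth $\mathcal A$ with $\mathcal A(0)=\sqrt{2\log(1/z)}$ and $\mathcal A=0$ on $[R,\infty)$. Observing $y=0$ in the model $y=\mathcal A(x)+\xi$ gives $\ell=e^{-\mathcal A^2/2}$, with
$$\ell(0)=z,\qquad \ell=1\ \text{ on }[R,\infty).\tag{B.12}$$
This likelihood satisfies Assumption 4.1, as does $\ell\equiv1$. We prove part (b) first.

#### B.3.1 The lower bound for all algorithms

**Construction.** Put $a_k=64^{-k}z$, and let $K\ge1$ be the first index with $a_K\le w_*/e$. Then $a_K>w_*/(64e)$. For $1\le k\le K$, define
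$$d_k=\log\frac9{a_k},\qquad h=\sum_{k=1}^K\frac1{d_k},\qquad R_k=\frac m{\sqrt{8hd_ka_k}},\qquad s_k=\frac{R_k}{\sqrt{128d_k}},\qquad \theta_k=\frac{\epsilon s_k}{11\sqrt{a_k}}.$$
Since $d_{k+1}\le2d_k$, we have $R_{k+1}\ge4R_k$ and $s_{k+1}\ge4s_k$. Splitting (A.1) at the points $a_k$ and using $d_k\le7\log(e/a_{k-1})$ gives
$$H_*\le\sum_{k=1}^K\frac{\log64}{\log(e/a_{k-1})}\le30h.\tag{B.13}$$

Let $\bar a=\sum_{k=1}^Ka_k\le z/63$. The two priors are
$$p_0=(1-\bar a)\delta_0+\sum_{k=1}^Ka_k\,\mathrm{Unif}[R_k,2R_k],\qquad \widetilde p_0=\frac1{1+\Delta}\Big(1+\sum_{k=1}^K\theta_k1_{[R_k,\infty)}\Big)p_0,$$
where $\Delta=\sum_k\theta_k\,p_0([R_k,\infty))$. Both instances use $\phi(\cdot,t)=\partial_x\log p_t$ and the likelihood (B.12) with $R=R_1$.

**Second moments.** The definitions and $h\ge1/d_k$ give
$$\theta_ka_k=\frac\eta{352\sqrt h\,d_k},\qquad \theta_k\le\frac\eta{352\,a_k\sqrt{d_k}}.\tag{B.14}$$
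The last bound at least doubles from $k$ to $k+1$. Since $d_K\ge\Lambda$, we have $a_K\sqrt{d_K}\ge\eta/(64e)$. Thus $\sum_k\theta_k\le128e/352<1$, and so $\widetilde p_0\le2p_0$. The second moment of $p_0$ is at most $4\sum_ka_kR_k^2=m^2/2$. Both priors therefore satisfy Assumption 4.2.

**Score error.** Fix $t>0$ and let $\Pi_k=D_t1_{[R_k,\infty)}$, computed under $p_0$. Differentiating gives
$$\Pi_k'(x)=t^{-2}\operatorname{Cov}\big(1_{\{X\ge R_k\}},X\mid X_t=x\big)\ge0,$$
so $\int\Pi_k'\le1$. Since $X\ge0$, the covariance is at most $\mathbb E[X1_{\{X\ge R_k\}}\mid X_t=x]$. On $[R_k,\infty)$, the density of $p_0$ at $v$ is at most $2a_k/v$. Therefore
$$t^2p_t(x)\Pi_k'(x)\le\int_{[R_k,\infty)}v\,\gamma_t(x-v)\,p_0(dv)\le2a_k\,\mathbb P(x+t\xi\ge R_k).$$
Multiply by $\Pi_k'$ and integrate, splitting at $x_0=7R_k/8$:
$$\|\Pi_k'\|_{2,t}^2\le\frac{2a_k}{t^2}\min\Big\{1,\ e^{-R_k^2/(128t^2)}+1-\Pi_k(x_0)\Big\}.\tag{B.15}$$

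All the mass below $R_k$ lies in $[0,R_k/2]$, at distance at least $3R_k/8$ from $x_0$. The interval $[R_k,9R_k/8]$ has mass $a_k/8$ and lies within $R_k/4$ of $x_0$. Hence
$$1-\Pi_k(x_0)\le\frac8{a_k}e^{-5R_k^2/(128t^2)}.$$
The second entry of the minimum in (B.15) is thus at most
$$\frac9{a_k}e^{-R_k^2/(128t^2)}=\exp\big(-d_k(s_k^2/t^2-1)\big).$$
For $t\le s_k$ this is at most $(t/s_k)^4$, because $d_k\ge2$ and $v-1\ge\log v$. Consequently,
$$\|\Pi_k'\|_{2,t}\le\frac{\sqrt{2a_k}}{s_k}\min\Big\{\frac{s_k}t,\frac t{s_k}\Big\}.$$

Put $F=\sum_k\theta_k\Pi_k\ge0$. Since $s_{k+1}\ge4s_k$,
$$\|F'\|_{2,t}\le\frac{\sqrt2\,\epsilon}{11}\sum_k\min\Big\{\frac{s_k}t,\frac t{s_k}\Big\}\le\frac{\sqrt2\,\epsilon}{11}\cdot\frac83\le\epsilon.$$
We have $\widetilde p_t=(1+F)p_t/(1+\Delta)$, and so
$$\int|\phi-\partial_x\log\widetilde p_t|^2\,\widetilde p_t\,dx=\frac1{1+\Delta}\int\frac{(F')^2}{1+F}\,p_t\,dx\le\epsilon^2.$$
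The score $\phi$ is exact for $p_0$, so both instances are admissible.

**Separation.** We have $\Delta\le\bar a\le z/63$. By (B.14), $\Delta\ge\sum_k\theta_ka_k=\eta\sqrt h/352$. Put $b=z(1-\bar a)$. The two posterior probabilities of $[R_1,\infty)$ differ by
$$\frac{\bar a+\Delta}{b+\bar a+\Delta}-\frac{\bar a}{b+\bar a}=\frac{b\Delta}{(b+\bar a)(b+\bar a+\Delta)}\ge\frac\Delta{2z}.$$
By (B.13), this is at least a constant times $r(\eta,z)$. Any algorithm has the same output law on the two instances, so the triangle inequality proves (b). ∎

#### B.3.2 The lower bound for AFDPS

In view of part (b), it suffices to find an instance with error at least $c\eta\Lambda/\sqrt z$. For $z\le\Lambda^{-3}$ this already follows from (b) and (B.10). Assume $z>\Lambda^{-3}$, and put $T_1=m\eta^{-1/4}$.

We use priors $p_0=(1-a)\delta_0+a\delta_R$ with $R=m/\sqrt a$. The probability $\pi(x,t)=\mathbb P(X=R\mid X_t=x)$ satisfies
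$$\frac\pi{1-\pi}=\frac a{1-a}e^{(Rx-R^2/2)/t^2},\qquad \partial_x\pi=\frac{R\,\pi(1-\pi)}{t^2},\qquad \partial_x\log p_t=\frac{R\pi-x}{t^2}.\tag{B.16}$$
For almost every $x$, an exact pass from $x$ at level $t$ ends at $R$ with probability $\pi(x,t)$, and at $0$ otherwise. All starting laws used below have densities.

**Case 1: $T\le T_1$.** Take $a=\eta^{3/4}$, the exact score, and $\ell\equiv1$. Then $R^2/T^2\ge\eta^{-1/4}$. Since $\pi\le\sqrt{\pi/(1-\pi)}$,
$$\widehat p(\{R\})=\gamma_T\big(\pi(\cdot,T)\big)\le\sqrt{\frac a{1-a}}\,e^{-R^2/(8T^2)}\le\frac a2$$
for small $\eta_0$. The error is at least $\eta^{3/4}/2\ge\eta\Lambda^{5/2}\ge\eta\Lambda/\sqrt z$.

**Case 2: $T>T_1$.** Take $a=z/2$ and the likelihood (B.12). For small $\eta_0$, we have $\log(T_1/R)\ge\Lambda/8$. Consider the two admissible scores
$$\phi^0=\partial_x\log p_t,\qquad \phi^1=\phi^0+\epsilon\,1_{\{R\le t\le T_1\}}.$$
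Both passes end in $\{0,R\}$. Let $P_i$ be the probability of ending at $R$ under $\phi^i$, and let $Y^{(v)}$ be the position at noise variance $v$ under $\phi^1$.

The function $\pi$ solves the backward Kolmogorov equation of the exact pass. Itô's formula and (B.16) therefore give
$$P_1-P_0=\epsilon R\int_{R^2}^{T_1^2}\mathbb E\big[\pi(1-\pi)\big(Y^{(v)},\sqrt v\big)\big]\frac{dv}v.\tag{B.17}$$

The drift at variance $v$ has the form $(b_v-Y^{(v)})/v$, with $0\le b_v\le R+\epsilon T_1^2\le2R$. Applying Itô's formula to $Y^{(v)}/v$ yields
$$Y^{(v)}=v\Big(\frac{Y_0}{T^2}+\int_0^{T^2-v}\frac{dW_\tau}{T^2-\tau}\Big)+v\int_v^{T^2}\frac{b_s}{s^2}\,ds.$$
Since $Y_0\sim\gamma_T$, the first term has law $\mathcal N(0,v)$. The second lies in $[0,2R]$.

For $v\ge R^2$, it follows that $|Y^{(v)}|\le3\sqrt v$ with probability at least $2/3$. On this event the exponent in (B.16) has absolute value at most $7/2$, so $\pi(1-\pi)\gtrsim a$. Now (B.17) gives
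$$P_1-P_0\gtrsim\epsilon Ra\Lambda\gtrsim\eta\sqrt z\,\Lambda.$$

Hence one of $P_0,P_1$ differs from $a=z/2$ by at least $d=c\eta\sqrt z\,\Lambda$, and $d\le z/2$ for small $\eta_0$. A prior mass $P$ at $R$ gives the posterior mass $\psi(P)=P/(P+z(1-P))$. The function $\psi$ is increasing, and $\psi'\ge1/(4z)$ on $[0,z]$. For one of the two scores, the posterior error is therefore at least $d/(4z)\gtrsim\eta\Lambda/\sqrt z$. This proves (a). ∎
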